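\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\B}{\mathcal B}
\newcommand{\cert}{\mathcal C_\Box}
\newcommand{\tO}{\tilde O}
\newcommand{\tOm}{\tilde\Omega}
\newcommand{\mv}[1]{\mathbf{#1}}
\newcommand{\UB}{\langle\lambda,\dots,\lambda\rangle}
\newcommand{\bits}{\{0,1\}}
\newcommand{\tetris}{\textsf{Tetris}}
\newcommand{\Cover}{\textsf{Cover}}
\newcommand{\Narrow}{\textsf{Narrow}}

\begin{document}
\title{Short Geometric Resolution Proofs Are Hard to Find}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \tetris\ algorithm of Abo Khamis, Ngo, R\'e and Rudra evaluates a join by probing indices for gap boxes and combining them into a geometric resolution proof. We ask how close such an algorithm can come to the size $S$ of the shortest proof for its input. For a fixed number $n$ of attributes, load-balanced \tetris\ runs in time $\tO(S^{n/2})$. We prove unconditionally that every randomized algorithm that sees the boxes only through probes and produces a geometric resolution proof needs time $\tOm(S^{n/4})$. If it may produce any propositional resolution proof, it still needs time $S^{\Omega(n)}$. For proofs of small depth, including those of \tetris\ under any attribute order, the exponent is exactly $n/2$. The picture changes when the index is small enough to read. If both $S$ and the number of boxes are at most $M$, we find a proof in time $\tO(M^{3\sqrt n})$. Under the exponential time hypothesis, this exponent is optimal up to a constant factor for deterministic algorithms that produce resolution proofs.
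\end{abstract}

\section{Introduction}

Worst-case optimal join algorithms~\cite{NPRR} are judged on the hardest database of a given size. Most databases are easier than that, and an algorithm with indices may not even need to read them. Beyond worst-case analysis therefore compares the running time with the amount of evidence needed to justify the output on the instance at hand~\cite{NNRR}.

Abo Khamis, Ngo, R\'e and Rudra~\cite{ANRR} gave this evidence a geometric form. An index is a collection of \emph{gap boxes}, which are regions of the output space that contain no answer. An algorithm learns the boxes around a point by probing it. It infers new gap boxes by \emph{geometric resolution}, and stops when gaps and answers account for the whole space. Let $n$ be the number of attributes and $Z$ the output size, and let $\cert$ be a smallest set of input boxes covering all non-answers. Their algorithm \tetris, with load balancing, takes time $\tO(|\cert|^{n/2}+Z)$. They also construct instances on which every geometric proof has size $\Omega(|\cert|^{n/2})$.

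On those instances the algorithm is slow because no short proof exists. The benchmark that takes this into account is the size $S$ of the shortest geometric proof for the given instance. Every algorithm in the framework needs time $S$. Since $|\cert|+Z\le S$, load-balanced \tetris\ takes time $\tO(S^{n/2})$. This leaves the following question.

\begin{quote}
Can a better rule for probing, splitting and resolving bring the running time close to $S$ on every instance?
\end{quote}

An example shows what such a rule would have to discover.

\begin{example}\label{ex:descent}
Let each attribute value consist of a $t$-bit \emph{tag}, a small non-negative \emph{level}, and a \emph{pointer} to another attribute, in this order. The query asks that every attribute point to one of lower level, so the output is empty. The tags play no part in the query. However, a box must fix the tag of an attribute before it can mention the level, so looking at all $n$ levels together takes $2^{nt}$ boxes. A cheaper proof first rules out level $0$ in every attribute, then level $1$, and so on. It looks at two attributes at a time and has size about $2^{2t}$. To achieve this it returns to each attribute many times.
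\end{example}

Our main result answers the question negatively, with no complexity assumption (Theorem~\ref{thm:oracle}). For every $n\ge5$, any algorithm that learns the boxes by probing and produces a geometric proof needs time $\tOm(S^{n/4})$. Thus no change to \tetris\ within its framework can do more than halve the exponent $n/2$. The construction replaces the chain of levels in Example~\ref{ex:descent} by a binary tree. A proof can descend to any leaf of its choice while looking at only two attributes at a time. One leaf yields a contradiction, but probes reveal nothing about that leaf until they hit it, and every proof that ignores it is long. A more elaborate encoding gives the bound $S^{\Omega(n)}$ for algorithms that use general resolution (Theorem~\ref{thm:general}).

These hard instances have indices much larger than their shortest proofs, which is the situation that beyond worst-case analysis is designed for. Our second contribution shows that this is necessary and quantifies the dependence. Suppose that $S\le M$ and that the index is an explicit list of $N\le M^\alpha$ boxes, where $1\le\alpha\le n$. We give an algorithm with running time $\tO(M^{3\sqrt{\alpha n}})$ (Corollary~\ref{cor:upper}). Under the exponential time hypothesis (ETH), the exponent cannot be improved by more than a constant factor (Theorem~\ref{thm:eth}).

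Finally, \tetris\ itself does not benefit from a small index. On Example~\ref{ex:descent}, where $N$ and $S$ are both $\tO(2^{2t})$, every geometric proof of small depth has size at least $2^{nt}$ (Theorem~\ref{thm:shallow}). Table~\ref{tab} collects the results.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Proof produced & Upper bound & Lower bound & Assumption\\
\hline\hline
\multicolumn{4}{|c|}{\textsc{Index accessed by probes}}\\
\hline
geometric & $\tO(S^{n/2})$ \cite{ANRR} & $\tOm(S^{n/4})$, Thm.~\ref{thm:oracle} & none\\
general resolution & $\tO(S^{n/2})$ \cite{ANRR} & $S^{\Omega(n)}$, Thm.~\ref{thm:general} & none\\
\hline\hline
\multicolumn{4}{|c|}{\textsc{Index given explicitly}: $S\le M$, $N\le M^\alpha$, $1\le\alpha\le n$}\\
\hline
geometric or general & $\tO(M^{3\sqrt{\alpha n}})$, Cor.~\ref{cor:upper} & $M^{\Omega(\sqrt{\alpha n})}$, Thm.~\ref{thm:eth} & ETH\\
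geometric, depth $\le 2nd$ & $\tO(M^{n/2})$ lines \cite{ANRR} & $\tOm(M^{n/2})$ lines, Thm.~\ref{thm:shallow} & none\\
\hline
\end{tabular}
\caption{The cost of producing a proof. Here $S$ is the size of the shortest geometric proof, $N$ is the number of boxes, and values have $d$ bits. The dimension $n$ is fixed, and is sufficiently large in the rows with $\Omega$ in the exponent.}
\label{tab}
\end{table}

Like the resolution lower bounds of~\cite{ANRR}, ours concern algorithms whose work yields a resolution proof. They do not apply to algorithms that decide emptiness by other means.

\section{Related Work}

\paragraph*{Beyond worst-case joins}
Certificates for joins were introduced with the Minesweeper algorithm~\cite{NNRR} and made geometric in~\cite{ANRR}. Later work constructs indices and domain orderings with small certificates~\cite{ABS}, estimates join sizes~\cite{AIMPS}, and implements \tetris\ as a model counter~\cite{DR}. The instance-dependent guarantees in this line are stated in terms of certificate size. The closest result on our question is~\cite[Example F.1]{ANRR}, a three-dimensional instance with a linear geometric proof on which ordered proofs are quadratic. We know of no earlier lower bound for finding unrestricted geometric proofs when short ones exist.

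\paragraph*{Hardness of proof search}
Alekhnovich and Razborov~\cite{AR} showed, under a parameterized complexity assumption, that short resolution proofs cannot be found in polynomial time. Atserias and M\"uller~\cite{AM} proved the problem NP-hard; see~\cite{dRGNPRS,CdRGS} for developments of their method. We borrow their plan. A formula claims that a few registers hold an exponentially large tree. A witness guides a short refutation down one branch, an idea due to Pudl\'ak~\cite{Pudlak}. Without a witness, an adversary assigns tree nodes to registers on demand, and a random restriction, as in~\cite{BP,DanRiis}, turns this into a size bound.

Those results are conditional, and their formulas have polynomially many registers. Our instances have a constant number of attributes and only $O(\log M)$ Boolean variables, so proof search takes polynomial time and the whole question is its exponent. We use fewer registers than the tree has levels. The short proof reuses them, and it reads each attribute from left to right. The probe model then allows an unconditional bound.

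\paragraph*{Algorithms for proof search}
A narrow CNF with $V$ variables and a refutation of size $S$ can be refuted in time $V^{O(\sqrt{V\log S})}$~\cite{CEI,BP,BW}. Our upper bound is a geometric counterpart of this fact. It allows input boxes of any width, produces a geometric proof, and loses no logarithm in the exponent. Its nested partition follows those used for Klee's measure problem~\cite{OY,Chan} and the load balancing of~\cite{ANRR}. The difference is that the boxes being balanced belong to an unknown proof.

\paragraph*{Regularity and depth}
Regular resolution is exponentially weaker than general resolution~\cite{AJPU,VEJN}, and short proofs may need depth far above the number of variables~\cite{dRFJNP,GMRS}. Theorem~\ref{thm:shallow} is a result of this kind for geometric proofs. Its contribution is the exact exponent in every dimension $n\ge3$.

\section{Preliminaries}

Section~\ref{sec:boxes} recalls the framework of~\cite{ANRR} and fixes our model. Section~\ref{sec:schemes} gives a convenient way of writing down proofs.

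\subsection{Boxes, proofs and probes}\label{sec:boxes}

There are $n$ attributes $A_1,\dots,A_n$, each with domain $\bits^d$. We regard $n$ as fixed. The notations $\tO$ and $\tOm$ hide factors polynomial in $d$, and logarithms are binary.

A (dyadic) \emph{box} is a tuple $\mv x=\langle x_1,\dots,x_n\rangle$ of strings of length at most $d$, called its \emph{sides}. It consists of the points whose $i$th coordinate has prefix $x_i$ for all $i$. The empty string is $\lambda$, so $\UB$ is the whole space. If $|x_i|<d$, the two \emph{halves} of $\mv x$ on $A_i$ are obtained by appending $0$ or $1$ to $x_i$. A box is contained in at most $(d+1)^n$ boxes. Two strings are \emph{incomparable} if neither is a prefix of the other.

An instance is a set $\B$ of $N$ boxes. Its \emph{output} is the set of the $Z$ points that lie in none of them. A \emph{gap box} of a relation $R$ has side $\lambda$ on every attribute outside $R$, and contains no point whose projection is in $R$. Our hard instances are joins of unary and binary relations with the \emph{full index}, meaning that $\B$ consists of all gap boxes of all the relations.

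\begin{defn}[Geometric proof]
Suppose that $\mv u$ and $\mv v$ have $i$th sides $x0$ and $x1$, and that their sides are comparable on every other attribute. Their \emph{resolvent on $A_i$} has $i$th side $x$, and the longer of the two sides elsewhere. A \emph{geometric proof} from $\B$ is a sequence of boxes, called \emph{lines}, each of which belongs to $\B$ or is the resolvent of two earlier lines, its \emph{premises}. It \emph{proves} every box contained in one of its lines. It is a \emph{refutation} if its last line is $\UB$. Its \emph{size} is the number of lines. Its \emph{depth} is the largest number of steps in a chain that goes from a line to one of its premises at each step.
\end{defn}

We write $S=S(\B)$ for the least size of a geometric refutation from $\B$ together with the output points. Such a refutation uses every output point, and the boxes of $\B$ that it uses form a certificate. Hence $|\cert|+Z\le S$.

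\begin{defn}[General resolution]
A \emph{resolution refutation} from $\B$ is a sequence of non-empty subcubes of $\bits^{nd}$ ending with the whole cube. Each line $\mv c$ either belongs to $\B$, or has a coordinate $\xi$ such that each of $\mv c\cap\{\xi=0\}$ and $\mv c\cap\{\xi=1\}$ is contained in an earlier line.
\end{defn}

If a clause is identified with the subcube that falsifies it, this is propositional resolution with weakening. Geometric refutations are a special case.

An \emph{oracle algorithm} is given $n$ and $d$. It accesses $\B$ by \emph{probing} a point, and receives all boxes of $\B$ that contain it. This is the access model of \tetris. Each probe and each line of the proof produced costs at least one step.

\subsection{Schemes}\label{sec:schemes}

We use two facts about a single resolution.
\begin{itemize}
\item[(F1)] If $\mv x$ is a resolvent on $A_i$, then each half of $\mv x$ on $A_i$ lies in one of the premises.
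\item[(F2)] If the halves of $\mv x$ on $A_i$ lie in $\mv u$ and $\mv v$ respectively, then $\mv x$ lies in $\mv u$, in $\mv v$, or in their resolvent.
\end{itemize}
The first is immediate. For the second, suppose that neither box contains $\mv x$. Then their $i$th sides are $x_i0$ and $x_i1$, and their other sides are prefixes of those of $\mv x$.

\begin{defn}[Scheme]
While a sequence of boxes is being written, call a box \emph{available} if it is contained in a box of $\B$ or in a box already written. The sequence is a \emph{scheme} if each member, when it is written, is available or has two available halves on some attribute.
\end{defn}

By (F2), a scheme of length $L$ gives a geometric proof of all its members with at most $3L$ lines. Each member needs at most two input boxes and one resolvent.

\begin{lmm}[Restriction]\label{lmm:restrict}
Let $\Pi$ be a geometric proof and $\mv y$ a box. The non-empty intersections $\mv x\cap\mv y$ with the lines $\mv x$ of $\Pi$, in order, form a scheme over the same input boxes. Moreover, every box that contains no output point has a proof from $\B$ alone with at most $S$ lines.
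\end{lmm}
\begin{proof}
If $\mv x$ is an input box, then $\mv x\cap\mv y$ is available. Let $\mv x$ be a resolvent on $A_i$. If $|x_i|\ge|y_i|$, the halves of $\mv x\cap\mv y$ on $A_i$ are the intersections of $\mv y$ with the halves of $\mv x$. Otherwise $\mv x\cap\mv y$ lies in one half of $\mv x$. In both cases (F1) gives the first claim.

For the second claim, let $\Pi$ be a shortest refutation and let $\mv y$ contain no output point. The input lines that meet $\mv y$ belong to $\B$, and we keep them. By (F2), each resolvent $\mv x$ that meets $\mv y$ then needs at most one new line to prove $\mv x\cap\mv y$.
\end{proof}

\begin{lmm}[Branching on a list]\label{lmm:branch}
Fix a box $\mv y$ and an attribute $A_i$, and write $\mv y[x]$ for $\mv y$ with $i$th side $x$. Let $\Sigma$ be a set of extensions of $y_i$, all of the same length. Suppose that $\mv y[x]$ is available for all $x\in\Sigma$, and for all extensions $x$ of $y_i$ that are incomparable with every member of $\Sigma$. Then appending at most $d|\Sigma|$ boxes to the scheme makes $\mv y$ available.
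\end{lmm}
\begin{proof}
If $\Sigma$ is empty or equals $\{y_i\}$, then $\mv y$ is already available. Otherwise append $\mv y[x]$, in order of decreasing $|x|$, for every $x$ that extends $y_i$ and is a proper prefix of a member of $\Sigma$. Both halves of each such box are available when it is written.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

We first show what can be done when the whole index is read.

\begin{thm}[Proof search on an explicit index]\label{thm:upper}
There is a deterministic algorithm that, given a list $\B$ of $N\ge2$ boxes, lists the output and produces a geometric refutation from $\B$ and the output points in time
\[
\tO\Bigl(N+(Z+1)\cdot 4^{\sqrt{n\,\log N\,\log(2S)}}\Bigr).
\]
The algorithm does not need to know $S$.
\end{thm}

\begin{cor}\label{cor:upper}
If $S\le M$ and $N\le M^\alpha$ with $1\le\alpha\le n$, the running time is $\tO(M^{3\sqrt{\alpha n}})$.
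\end{cor}
\begin{proof}
Use $Z\le M$, $\sqrt{\log M\log(2M)}\le\log M+\frac12$, and $1\le\alpha\le\sqrt{\alpha n}$.
\end{proof}

The idea is as follows. Given a proof with $s$ lines and a parameter $w$, one can cut the space into $\tO(s^{n/w})$ cells so that, inside each cell, every line restricts fewer than $w$ attributes. A cell has only $\tO(N^{w-1})$ relevant boxes of this kind, so we can try them all. The algorithm does not know the proof. It finds the cells by splitting wherever the exhaustive search fails. Appendix~\ref{app:upper} gives the details.

\section{Lower Bounds and Extensions}\label{sec:lower}

Section~\ref{sec:oracle} proves the main theorem. Section~\ref{sec:shallow} treats proofs of small depth. Section~\ref{sec:ext} turns to general resolution and to explicit indices.

\subsection{Limitations of oracle algorithms}\label{sec:oracle}

\begin{thm}[Oracle algorithms need time $\tOm(S^{n/4})$]\label{thm:oracle}
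Fix $n\ge5$. For every $t\ge1$ there is a family of instances $\B_z$, $z\in\bits^{(n+1)t}$, with $n$ attributes, $d=O(t)$ and empty output, such that the following hold.
\begin{itemize}
\item[(i)] $S(\B_z)=O(t^2\,2^{4t})$ for every $z$.
\item[(ii)] Let $z$ be uniformly random. For any randomized oracle algorithm, the probability that it produces a geometric refutation from $\B_z$ with fewer than $2^{nt}$ probes and fewer than $2^{nt}$ lines is at most $2n\cdot2^{-t}$.
\end{itemize}
\end{thm}

\paragraph*{The instances}
Let $D=(n+1)t$. A \emph{node} is a binary string $\nu$ of length at most $D$, and a \emph{leaf} is a node of length $D$. We write $\nu$ in $D+1$ bits as $[\nu]=\nu10^{D-|\nu|}$. A value has five fields, in the order
\[
\underbrace{\ r\ }_{t\text{ bits}}\quad
\underbrace{\ [\nu]\ }_{D+1\text{ bits}}\quad
\underbrace{\ r'\ }_{2t\text{ bits}}\quad
\underbrace{\ p_0\ }_{\lceil\log n\rceil\text{ bits}}\quad
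\underbrace{\ p_1\ }_{\lceil\log n\rceil\text{ bits}}.
\]
We call $r,r'$ the \emph{tags} and $p_0,p_1$ the \emph{pointers}. A value of $A_u$ is \emph{legal} if its second field encodes a node and $p_0,p_1\in[n]\setminus\{u\}$. For all $u\ne v$ in $[n]$ we have the following relations.
\begin{itemize}
\item $L_u(A_u)$: the value is legal, and if $u=1$ its node is $\lambda$.
\item $E_{u,v}(A_u,A_v)$: for each $\beta\in\bits$, if the value of $A_u$ is legal, its node $\nu$ is not a leaf, and $p_\beta=v$, then the node field of $A_v$ is $[\nu\beta]$.
\item $T^z_u(A_u)$: the node field is not $[z]$.
\end{itemize}
Let $\B_0$ be the full index of the relations $L_u$ and $E_{u,v}$. For a leaf $z$, let $\B_z$ also include the gap boxes of the relations $T^z_u$. Already $\B_0$ has empty output. Indeed, following $p_0$ from $A_1$ in an output point would exhibit nodes of $D+1>n$ different lengths.

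\begin{lmm}[A short proof follows $z$]\label{lmm:short}
$S(\B_z)=O(t^2\,2^{4t})$.
\end{lmm}
\begin{proof}
Let $z_h$ be the prefix of $z$ of length $h$. Let $\mv y(u,r,h)$ be the box with side $r[z_h]$ on $A_u$ and $\lambda$ elsewhere. We make all these boxes available for $h=D,D-1,\dots,0$. For $h=D$ they are gap boxes of the relations $T^z_u$.

Let $h<D$ and $z_{h+1}=z_h\beta$. Take a legal value $x$ of $A_u$ that extends $r[z_h]$, and let $v$ be its pointer $p_\beta$. Apply Lemma~\ref{lmm:branch} to the box whose only non-empty side is $x$ on $A_u$, with attribute $A_v$ and list
\[
\Sigma=\{r''[z_{h+1}]: r''\in\bits^t\}.
\]
A member of $\Sigma$ gives a box inside some $\mv y(v,r'',h+1)$. A string incomparable with all members gives a gap box of $E_{u,v}$. So this box becomes available at cost $d2^t$.

There are at most $n^22^{2t}$ such values $x$. Apply the lemma again to $\mv y(u,r,h)$, with attribute $A_u$ and these values as the list. The incomparable strings now give gap boxes of $L_u$.

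Finally, apply the lemma to $\UB$ with attribute $A_1$ and list $\{r[\lambda]:r\in\bits^t\}$, using $L_1$. The scheme has length at most $nD2^t\cdot n^22^{2t}\cdot d(2^t+1)+d2^t$.
\end{proof}

\begin{lmm}[Without $z$, all proofs are long]\label{lmm:long}
$S(\B_0)\ge2^{nt}$.
\end{lmm}
\begin{proof}
Give an attribute with side $x$ \emph{weight} $0$ if $|x|<t$, weight $1$ if $t\le|x|<3t+D+1$, and weight $3$ otherwise. The weight of a box is the sum over its attributes. A box of weight $k$ fixes at least $kt$ tag bits.

Suppose that a refutation has fewer than $2^{nt}$ lines. Choose both tags of every attribute uniformly and independently. A line of weight at least $n$ is consistent with these tags with probability at most $2^{-nt}$. Hence we can fix the tags so that every consistent line has weight at most $n-1$.

Call a point \emph{standard} if it has these tags and satisfies every $L_u$. Say that $A_u$ is \emph{served} at a standard point if its node $\nu$ is a leaf, or if its pointers $p_0$ and $p_1$ lead to attributes with nodes $\nu0$ and $\nu1$. A line is \emph{viable} if it contains a standard point at which all attributes of weight $3$ in that line are served. The last line is viable. Let $\mv x$ be the first viable line, and let $\mv a$ be a point that witnesses this.

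Suppose that $\mv x$ is an input box. It is not a gap box of any $L_u$, since it contains $\mv a$. So it is a gap box of some $E_{u,v}$. Then $A_u$ is not served at $\mv a$. It therefore has weight less than $3$, and $\mv x$ does not fix any of its pointer bits. Redirect both pointers to an attribute other than $A_u$ and $A_v$. The new point lies in $\mv x$ and satisfies $E_{u,v}$, a contradiction.

So $\mv x$ is a resolvent on some $A_u$. By (F1), the half that contains $\mv a$ lies in a premise $\mv x'$. We show that $\mv x'$ is viable, contradicting the choice of $\mv x$. The point $\mv a$ already witnesses this, unless $A_u$ is not served at $\mv a$ and has weight $3$ in $\mv x'$. In that case $A_u$ has smaller weight in $\mv x$. Its side in $\mv x'$ thus has length exactly $3t+D+1$, which leaves its pointers free.

Let $I$ consist of $A_1$, the attributes of positive weight in $\mv x'$, and the targets at $\mv a$ of the pointers of all weight-$3$ attributes of $\mv x'$ other than $A_u$. Each attribute accounts for at most its weight in members of $I$, and $A_u$ accounts for only one. The line $\mv x'$ contains $\mv a$, so its weight is at most $n-1$. Therefore
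\[
|I|\le1+(n-1)-2=n-2.
\]
Choose two attributes outside $I$. Make them the targets of the pointers of $A_u$, and give them the two children of the node of $A_u$. They have weight $0$ in $\mv x'$, so the new point still lies in $\mv x'$. It is standard and serves $A_u$. No node in $I$ has changed, so the other attributes of weight $3$ remain served.
\end{proof}

It remains to show that probes do not find $z$. The next lemma holds for geometric and for general resolution.

\begin{lmm}[Hiding]\label{lmm:hide}
Let $\B_0\subseteq\B_z$ for all $z$ in a finite set $\Omega$. Suppose that each point lies in a box of $\B_z\setminus\B_0$ for at most $n$ values of $z$, and that every refutation from $\B_0$ has at least $T$ lines. For uniform $z$, a randomized oracle algorithm produces a refutation from $\B_z$ with fewer than $T$ probes and fewer than $T$ lines with probability at most $2nT/|\Omega|$.
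\end{lmm}
\begin{proof}
Fix the random bits. Run the algorithm on $\B_0$, stopping it just before it would reach $T$ probes or $T$ lines. Collect the probed points and one point from each line written. Mark $z$ if one of these points lies in a box of $\B_z\setminus\B_0$. At most $2nT$ values are marked.

For unmarked $z$, the run on $\B_z$ is identical, and none of its lines belongs to $\B_z\setminus\B_0$. If it produced a refutation, this would be a refutation from $\B_0$ with fewer than $T$ lines. Averaging over the random bits completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Part (i) is Lemma~\ref{lmm:short}. A point in a box of $\B_z\setminus\B_0$ has $[z]$ in one of its $n$ node fields. Part (ii) therefore follows from Lemmas~\ref{lmm:long} and~\ref{lmm:hide}, with $T=2^{nt}$ and $|\Omega|=2^{(n+1)t}$.
\end{proof}

\subsection{Limitations of shallow proofs}\label{sec:shallow}

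An ordered proof resolves on each bit at most once along any chain, so its depth is at most $nd$. This applies to \tetris\ under every attribute order. The load-balanced algorithm \textsf{Tetris-Preloaded-LB} performs ordered resolution in $2n-2$ dimensions, so its proofs have depth at most $2nd$. When run on a smallest certificate, it produces such a proof of size $\tO(S^{n/2})$~\cite[Section 4.5]{ANRR}. We show that this loss is unavoidable at small depth.

\begin{thm}[Shallow proofs need size $\tOm(S^{n/2})$]\label{thm:shallow}
Fix $n\ge3$. For every $t\ge1$ there is an instance with $n$ attributes, $d=t+O(\log(t+1))$, empty output, and $N,S=\tO(2^{2t})$, on which every geometric refutation of depth at most $t^2$ has at least $2^{nt}$ lines. For large $t$, this includes every geometric refutation of depth at most $2nd$.
\end{thm}
\begin{proof}
We formalize Example~\ref{ex:descent}. Let $H=t^2$. A value has fields $(r,h,p)$ of $t$, $\lceil\log(H+1)\rceil$ and $\lceil\log n\rceil$ bits. It is legal for $A_u$ if $0\le h\le H$ and $p\in[n]\setminus\{u\}$. The relation $L_u$ consists of the legal values. The relation $E_{u,v}$ consists of the pairs of legal values such that, if the first points to $A_v$, the second has smaller level. The full index has $N=O(2^{2d})=\tO(2^{2t})$ boxes.

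For each legal value $x$ of each $A_u$, in order of increasing level, we make available the box whose only non-empty side is $x$ on $A_u$. To do so, apply Lemma~\ref{lmm:branch} on the attribute $A_v$ to which $x$ points, with the legal values of smaller level as the list. The incomparable strings give gap boxes of $E_{u,v}$. A last application on $A_1$, using $L_1$, gives $\UB$. Thus the output is empty and $S=O(d\,2^{2d})$.

Now consider a refutation with fewer than $2^{nt}$ lines. Call an attribute \emph{open} in a line if its side has length at least $t$. As in Lemma~\ref{lmm:long}, fix the tags so that no line consistent with them has all attributes open. Call a line \emph{$j$-viable} if it contains a point with these tags, legal values and all levels at least $j$, at which every open attribute points to one of smaller level. The last line is $H$-viable.

No input box is $0$-viable. The witnessing point satisfies every $L_u$. If it violates $E_{u,v}$, then $A_u$ is not open, and redirecting its pointer to a third attribute gives a point of the box that satisfies $E_{u,v}$.

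Let $\mv x$ be a $j$-viable resolvent on $A_u$, where $j\ge1$. Let $\mv x'$ be the premise containing the half of $\mv x$ in which the witnessing point lies. Only $A_u$ can be open in $\mv x'$ without being open in $\mv x$. If it is, its side has length exactly $t$. In that case choose an attribute $A_v$ that is not open in $\mv x'$, point $A_u$ to it, and lower its level to $j-1$. The point stays in $\mv x'$, and every open attribute points to one of smaller level. In either case $\mv x'$ is $(j-1)$-viable.

After $H$ steps we reach a $0$-viable line, which must have premises. So the depth exceeds $H$.
\end{proof}

\subsection{General resolution and explicit indices}\label{sec:ext}

The tags above work because a box fixes prefixes. General resolution can skip them, as in the example of Beame in~\cite{ANRR}. Appendix~\ref{app:lower} gives an encoding that resists this at the cost of a constant factor in the exponent. In both theorems below, the short proof is geometric, while the algorithm may use general resolution.

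\begin{thm}[Oracle algorithms using general resolution]\label{thm:general}
There is an absolute constant $c_0$ with the following property. For every $n\ge12$ and all large $t$, there is a family of instances with $n$ attributes, $d=O(nt)$, empty output and $S\le2^{c_0t}$. On a uniformly random member of the family, any randomized oracle algorithm produces a resolution refutation in fewer than $2^{nt/18}$ steps with probability $o(1)$ as $t\to\infty$.
\end{thm}

We use ETH~\cite{IP} in the following form: for some $\delta>0$, no deterministic algorithm solves 3-SAT on $v$ variables in time $O(2^{\delta v})$.

\begin{thm}[The exponent $\sqrt{\alpha n}$ is optimal under ETH]\label{thm:eth}
Assume ETH. There are constants $\gamma>0$ and $n_0$ such that the following holds for every fixed $n\ge n_0$ and $1\le\alpha\le n$. No deterministic algorithm, given $M$ and an explicit $n$-dimensional instance with empty output, $S\le M$, $N\le M^\alpha$ and $d=O(\alpha\log M)$, always produces a resolution refutation in time $\tO(N+M^{\gamma\sqrt{\alpha n}})$.
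\end{thm}

Here the hidden leaf is a satisfying assignment of a formula. To keep the index small, its name is spread over a group of about $\sqrt{n/\alpha}$ attributes. This leaves room for about $\sqrt{\alpha n}$ groups, and each group takes the role that one attribute had in Section~\ref{sec:oracle}.

\section{Conclusion}

For algorithms that probe an index and produce resolution proofs, the best running time in terms of the shortest geometric proof is $S^{\Theta(n)}$. The linear dependence on $n$ in the exponent of \tetris\ therefore remains even after the difficulty of the instance is accounted for. If the index is no larger than the proof, the exponent drops to $O(\sqrt n)$, and under ETH it drops no further.

We leave two questions. The first is the exact exponent for oracle algorithms that produce geometric proofs, which lies between $n/4$ and $n/2$; our lower bound says nothing for $n=3,4$. The second is whether an algorithm that need not produce a resolution proof can run in time $\tO(S^{c})$ with $c$ independent of $n$.

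\appendix

\section{Omitted details from Section~\ref{sec:upper}}\label{app:upper}

In time $\tO(N)$ we store $\B$ in a dictionary. We can then test in time $\tO(1)$ whether a box is contained in an input box. We also compute the set $P_i$ of all prefixes of $i$th sides of input boxes, so $|P_i|\le(d+1)N$. By induction on the lines, every line of a geometric proof from $\B$ has its $i$th side in $P_i$.

Let $s\ge2$ be a guess for $S$, and set
\[
w=\Bigl\lceil\sqrt{n\log s/\log N}\Bigr\rceil,\qquad
q=\lfloor s^{1/w}\rfloor+1,\qquad K=2^ndq.
\]
Then $q^w>s$ and
\begin{equation}\label{eq:cost}
q^nN^{w-1}\le2^n\cdot4^{\sqrt{n\log N\log s}}.
\end{equation}
Say that $\mv x$ is \emph{finer} than $\mv y$ on $A_i$ if $x_i$ properly extends $y_i$.

\subsection{Searching inside one cell}

For a box $\mv y$, let $\mathcal F(\mv y)$ consist of the boxes obtained by replacing fewer than $w$ sides $y_i$ with proper extensions from $P_i$. It has $\tO(N^{w-1})$ members. The procedure $\Narrow(\mv y)$ appends new members of $\mathcal F(\mv y)$ to a scheme for as long as this is possible. It succeeds if $\mv y$ is appended.

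Every box has at most $2n$ halves and is contained in $\tO(1)$ boxes. Hence the rules for appending form a Horn system of size $\tO(N^{w-1})$, and unit propagation runs $\Narrow$ in that time.

\begin{lmm}\label{lmm:narrow}
Suppose that $\mv y$ has a geometric proof from $\B$ in which every line is finer than $\mv y$ on fewer than $w$ attributes. Then $\Narrow(\mv y)$ succeeds.
\end{lmm}
\begin{proof}
The scheme of Lemma~\ref{lmm:restrict} lies in $\mathcal F(\mv y)$ and contains $\mv y$.
\end{proof}

\subsection{Finding the cells}

\begin{algorithm}[ht]
\caption{$\Cover(i,\mv y)$}
\begin{algorithmic}[1]
\If{$i=n+1$} \Return $\Narrow(\mv y)$ \EndIf
\State $\mathcal L\gets\{\mv y\}$
\While{$\mathcal L\neq\emptyset$}
  \State remove a box $\mv y'$ from $\mathcal L$
  \If{$\Cover(i+1,\mv y')$ fails}
    \If{$|y'_i|=d$, or this call has already made $K$ splits} \Return failure \EndIf
    \State split $\mv y'$: add its two halves on $A_i$ to $\mathcal L$
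  \EndIf
\EndWhile
\State append the split boxes to the scheme in reverse order, and \Return success
\end{algorithmic}
\end{algorithm}

A successful call yields a scheme over $\B$ that contains $\mv y$. Whether or not it succeeds, $\Cover(1,\mv y)$ calls $\Narrow$ at most $(2K+1)^n$ times. It therefore takes time $\tO(q^nN^{w-1})$.

\begin{lmm}\label{lmm:cover}
If $\mv y^0$ has a geometric proof $\Pi$ from $\B$ with at most $s$ lines, then $\Cover(1,\mv y^0)$ succeeds.
\end{lmm}
\begin{proof}
Let $U\subseteq[n]$ have size $w$. Let $c^i_U(\mv y)$ be the number of lines of $\Pi$ that are finer than $\mv y$ on every $A_j$ with $j\in U\cap[i]$. Call $\mv y$ \emph{$i$-light} if
\[
c^i_U(\mv y)\le s/q^{|U\cap[i]|}\qquad\text{for all such }U.
\]
Every box is $0$-light. We show, by downward induction on $i$, that $\Cover(i,\mv y)$ succeeds for every $(i-1)$-light box $\mv y\subseteq\mv y^0$.

For $i=n+1$, all the counts are at most $s/q^w<1$. So no line is finer than $\mv y$ on $w$ attributes, and Lemma~\ref{lmm:narrow} applies.

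Let $i\le n$. By induction, a box $\mv y'$ on which the recursive call fails is not $i$-light. It differs from $\mv y$ only on $A_i$. So the violated inequality has $i\in U$, and
\[
c^i_U(\mv y')>s/q^{|U\cap[i-1]|+1}\ge c^{i-1}_U(\mv y)/q.
\]
This count is positive, so $|y'_i|<d$. Now fix $U$ and the length of $y'_i$. Different boxes $\mv y'$ then count disjoint subsets of the lines counted by $c^{i-1}_U(\mv y)$, so fewer than $q$ of them satisfy the displayed inequality. Hence fewer than $2^ndq=K$ recursive calls fail, and the call succeeds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Starting with $\mv y=\UB$, run $\Cover(1,\mv y)$. If it fails and $\mv y$ is not a point, split $\mv y$ on any attribute that can be split, recurse on both halves, and then append $\mv y$ to the scheme. If it fails on a point, that point lies in no input box. We report it and use it as an input line.

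For every $s$, this lists the output and produces a refutation. If $s\ge S$, Lemmas~\ref{lmm:restrict} and~\ref{lmm:cover} show that failures occur only on boxes that contain an output point. There are then at most $1+2ndZ$ calls to $\Cover(1,\cdot)$.

A complete splitting tree shows that $S=2^{O(nd)}$. Interleave the runs for the $O(nd)$ relevant powers of two $s$, and stop when one of them finishes. One run has $S\le s\le2S$, and \eqref{eq:cost} gives the stated time.
\end{proof}

\section{Omitted details from Section~\ref{sec:lower}}\label{app:lower}

Theorems~\ref{thm:general} and~\ref{thm:eth} follow from one construction. Take integers $m\ge12$, $t\ge16$ and $k,b\ge1$. Put $D=kb$ and assume that $m\le D<2^t$. Take also a non-empty list of fewer than $2^t$ \emph{rectangles}
\[
X_c=X_{c,1}\times\dots\times X_{c,k},\qquad X_{c,j}\subseteq\bits^b,\quad c\in\Gamma.
\]
A \emph{witness} is a string $z\in\bits^D$ that lies in no rectangle.

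\begin{prop}\label{prop:main}
There is an absolute constant $c_0$ such that, for these data and any fixed $n\ge mk$, one can construct in time $2^{O(t+b)}$ an $n$-dimensional instance with empty output, $d=O(t+b)$ and $N\le2^{c_0(t+b)}$, for which the following hold.
\begin{itemize}
\item[(i)] If there is a witness, then $S\le2^{c_0t}$.
\item[(ii)] If there is no witness, every resolution refutation has at least $2^{mt/18}$ lines.
\end{itemize}
\end{prop}

\subsection{The encoding}

The attributes are $A_{u,j}$ for $u\in[m]$ and $j\in[k]$. Those with the same $u$ form \emph{group} $u$. Any remaining attributes are unconstrained.

A node $\nu\in\bits^{\le D}$ is now represented by its \emph{level} $h=|\nu|$ and its \emph{name} $\nu0^{D-h}$. The name is cut into $k$ \emph{pieces} of $b$ bits. Passing to the child $\nu\beta$ increases the level by one and sets bit $h+1$ of the name to $\beta$. So piece $j$ of the child depends only on $h$, $\beta$ and piece $j$ of the parent.

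A \emph{record} is a string of $4t+D$ bits. It consists of a \emph{header} $(h,p_0,p_1,c)$ of four $t$-bit fields, followed by a name. The header is \emph{legal} for group $u$ if $h\le D$, $p_0,p_1\in[m]\setminus\{u\}$ and $c\in\Gamma$.

We use two standard constructions.
\begin{itemize}
\item \emph{Small-bias generators}~\cite{NN}. For all $L$ and $\epsilon$ there is a map $\bits^a\to\bits^L$ with $a=O(\log(L/\epsilon))$, computable in time $\mathrm{poly}(L/\epsilon)$, with the following property. On a uniform input, every pattern on any $i$ output positions has probability within $\epsilon$ of $2^{-i}$.
\item \emph{Good linear codes}~\cite{Justesen}. For all $a$ and $t$ one can construct in polynomial time an $a\times\ell$ binary matrix, with $\ell=O(a+t)$, whose rows generate a code of dimension $a$ and distance greater than $t$. The matrix still has rank $a$ after any $t$ columns are deleted.
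\end{itemize}
Take $\epsilon=4^{-t}$. Fix a generator $G:\bits^a\to\bits^{4t+D}$, a matrix $P$ as above, and a second generator $G':\bits^{a'}\to\bits^{2(\ell+4t+D)}$. All of $a$, $\ell$ and $a'$ are $O(t)$.

To encode a record $\rho$ in a group, choose $\pi\in\bits^\ell$ and a \emph{seed} $r\in\bits^{a'}$, and form the word
\[
\omega=\bigl(\pi,\ \rho\oplus G(P\pi)\bigr).
\]
Each bit $\omega_i$ is stored in a \emph{cell} of two bits, controlled by the $i$th pair of bits of $G'(r)$. The first control bit chooses which position of the cell is \emph{frozen}, and the second gives the value of that position. The other position holds $\omega_i$. (This is a pseudorandom version of the restriction used with XOR substitution~\cite{BS}.)

The value of $A_{u,j}$ consists of $r$, the cells of $\pi$ and of the header, and the cells of piece $j$. Thus the first $\ell+4t$ cells have a copy in each attribute of the group, and $d=a'+2(\ell+4t+b)$.

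A value is \emph{well-formed} if its frozen bits agree with its seed and its decoded header is legal. A well-formed value of $A_{u,j}$ determines, and is determined by, $r$, $\pi$, the header and piece $j$. In particular, at most
\[
W=2^{a'+\ell+3t}=2^{O(t)}
\]
well-formed values have a given level and piece.

A subcube \emph{touches} a cell if it fixes a bit in some copy of that cell. A group is \emph{open} in the subcube if at least $t$ of its cells are touched.

\begin{lmm}\label{lmm:code}
Fix a subcube and a group.
\begin{itemize}
\item[(a)] Suppose that the group is open. For uniform $r$, the probability that the subcube is consistent with some encoding with seed $r$ is at most $2^{-t/3}$.
\item[(b)] Suppose that the group is not open and that the subcube is consistent with some encoding with seed $r$. Then every record has an encoding with seed $r$ that is consistent with the subcube.
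\end{itemize}
\end{lmm}
\begin{proof}
(a) Choose $t$ touched cells and one fixed bit in each. For each cell, one of the four settings of its control bits freezes the chosen bit to the opposite value. At most $3^t$ patterns on these $2t$ control bits remain. Their total probability is at most $3^t\cdot2\cdot4^{-t}$, which is at most $2^{-t/3}$ because $t\ge16$.

(b) It suffices to preserve the fewer than $t$ bits of $\omega$ whose cells are touched. Given the new record, those among them in the second part of $\omega$ prescribe fewer than $t$ bits of the mask. Since $2^{-t}>\epsilon$, some $G(\sigma)$ has the prescribed bits. The touched bits of $\pi$ occupy fewer than $t$ columns of $P$. So the other bits of $\pi$ can be chosen to make $P\pi=\sigma$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

We take the full index of the following relations, for $u\ne v$ in $[m]$ and $j\in[k]$.
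\begin{itemize}
\item $\mathsf{Root}_j(A_{1,j})$: the value is well-formed, with level $0$ and piece $0^b$.
\item $\mathsf{Same}_{u,j}(A_{u,1},A_{u,j})$, for $j\ge2$: both values are well-formed and have the same $r$, $\pi$ and header.
\item $\mathsf{Next}_{u,v,j}(A_{u,j},A_{v,j})$: both values are well-formed. Moreover, for each $\beta$, if the first has level $h<D$ and $p_\beta=v$, then the second has level $h+1$ and piece $j$ of child $\beta$.
\item $\mathsf{Test}_{u,j}(A_{u,j})$: all values except the well-formed ones that have level $D$ and a piece outside $X_{c,j}$, where $c$ is taken from their header.
\end{itemize}
In an output point, each group would encode one record. Following $p_0$ from group $1$ would then exhibit $D+1>m$ different levels, so the output is empty. There are $2^{O(t)}$ relations, each with at most $2^{2d+2}$ gap boxes. These can be listed by brute force in time $2^{O(t+b)}$.

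\paragraph*{Proof of (i)}
Let $z$ be a witness and let $z_h$ be its prefix of length $h$. An \emph{$h$-codeword} of a group is an encoding of a record with legal header and node $z_h$. We regard it as a box with $k$ non-empty sides. Each group has at most $W$ of them for each $h$. Let $\Sigma_{v,j,h}$ be the set of well-formed values of $A_{v,j}$ with level $h$ and piece $j$ of $z_h$.

Let $\mv y$ be a box with empty sides on group $v$. Say that $\mv y$ \emph{forces} $(v,h)$ if the following holds for every $j$: giving $A_{v,j}$ a side incomparable with all of $\Sigma_{v,j,h}$ turns $\mv y$ into a box contained in an input box.

Suppose that $\mv y$ forces $(v,h)$ and that all $h$-codewords of group $v$ are available. We claim that appending $kdW^2$ boxes makes $\mv y$ available. For $j=k,k-1,\dots,0$, consider the at most $W$ boxes obtained from $\mv y$ by filling in the first $j$ values of an $h$-codeword of group $v$. For $j=k$ they are available. For $j<k$, apply Lemma~\ref{lmm:branch} to each of them, with attribute $A_{v,j+1}$ and list $\Sigma_{v,j+1,h}$. A member of the list either continues an $h$-codeword, or disagrees with the first value in $r$, $\pi$ or the header. In the latter case the resulting box lies in a gap box of $\mathsf{Same}_{v,j+1}$. Each application costs at most $dW$, which proves the claim.

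Every $D$-codeword lies in a gap box of a $\mathsf{Test}$ relation, because $z\notin X_c$ for all $c$. If $z_{h+1}=z_h\beta$, the $\mathsf{Next}$ relations show that an $h$-codeword with pointer $p_\beta=v$ forces $(v,h+1)$. The $\mathsf{Root}$ relations show that $\UB$ forces $(1,0)$. Downward induction on $h$ gives a scheme for $\UB$ of length at most $(mDW+1)\,kdW^2$. This is $2^{O(t)}$, since $m,k,b,D<2^t$.

\paragraph*{Proof of (ii)}
Let $\kappa=\lfloor(m-4)/3\rfloor$, so $\kappa\ge m/6$. Suppose that a resolution refutation has fewer than $2^{mt/18}$ lines. Choose a seed for each group, uniformly and independently. Call a point \emph{standard} if on every group it is an encoding, with the chosen seed, of some record. By Lemma~\ref{lmm:code}(a), a line with at least $\kappa$ open groups contains a standard point with probability at most $2^{-\kappa t/3}\le2^{-mt/18}$. Fix the seeds so that no such line contains one.

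A standard point is \emph{correct on} $J\subseteq[m]$ if there is a map $\mu$ from all groups to nodes, with $\mu(1)=\lambda$, such that for each $u\in J$:
\begin{itemize}
\item the record of group $u$ has a legal header $(h,p_0,p_1,c)$ and node $\mu(u)$;
\item if $h<D$, then $\mu(p_\beta)=\mu(u)\beta$ for both $\beta$;
\item if $h=D$, then $\mu(u)\in X_c$.
\end{itemize}
Such a point is also correct on every subset of $J$. It satisfies every relation whose attributes all belong to groups in $J$.

\medskip\noindent\textbf{Claim.}
Suppose that a subcube contains a standard point correct on $J$, where $|J|\le\kappa$, and that group $u\notin J$ is not open in it. Then the subcube contains a standard point correct on $J\cup\{u\}$.

\medskip
To prove the claim, consider groups $1$ and $u$, the groups in $J$, and the targets of the pointers of the groups in $J$. There are at most $3\kappa+2\le m-2$ of them. Choose two other groups $p_0$ and $p_1$. If $\mu(u)$ is not a leaf, redefine $\mu(p_\beta)=\mu(u)\beta$ and pick any $c\in\Gamma$. If it is a leaf, pick $c$ with $\mu(u)\in X_c$, which is possible because there is no witness. By Lemma~\ref{lmm:code}(b), we can re-encode group $u$ with node $\mu(u)$ and these fields while staying in the subcube. The conditions for the groups in $J$ are unaffected. This proves the claim.

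Call a line \emph{viable} if it contains a standard point that is correct on its open groups. The last line is viable. Let $\mv c$ be the first viable line and let $J$ be its set of open groups, so $|J|\le\kappa-1$.

If $\mv c$ is an input box, it is a gap box of a relation on at most two groups. Applying the claim at most twice gives a point of $\mv c$ that satisfies this relation, a contradiction.

Otherwise $\mv c$ is derived using a coordinate $\xi$. Let $J'$ consist of $J$ and the group of $\xi$, if $\xi$ belongs to a group. By the claim, $\mv c$ contains a standard point $\mv a$ that is correct on $J'$. Some earlier line contains $\mv c\cap\{\xi=a_\xi\}$, and hence contains $\mv a$. That line fixes no coordinates other than $\xi$ and those fixed by $\mv c$. So its open groups lie in $J'$, and it is viable. This contradicts the choice of $\mv c$. \qed

\subsection{Proofs of Theorems~\ref{thm:general} and~\ref{thm:eth}}

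\begin{proof}[Proof of Theorem~\ref{thm:general}]
Use Proposition~\ref{prop:main} with $m=n$, $k=1$, $b=D=nt$ and a single rectangle. Let $\B_0$ be the instance for the rectangle $\bits^D$, and let $\B_z$ be the instance for $\bits^D\setminus\{z\}$. Then $S(\B_z)\le2^{c_0t}$, while every resolution refutation from $\B_0$ has at least $2^{nt/18}$ lines.

We have $\B_0\subseteq\B_z$, and the additional boxes are gap boxes of the $\mathsf{Test}$ relations. A point in such a box has one of its $n$ values decoding to the leaf $z$. By Lemma~\ref{lmm:hide}, the success probability is at most $2n\cdot2^{nt/18}/2^{nt}=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Let $\gamma\in(0,1)$ be a small constant, to be fixed below, and let $n\ge\max\{144,1/\gamma\}$. Suppose that the algorithm exists for $n$ and $\alpha$. Put
\[
\alpha_0=\lfloor\min\{\alpha,\gamma n\}\rfloor,\qquad
\theta=\sqrt{\alpha_0n},\qquad m=\lfloor\theta\rfloor,\qquad k=\lfloor n/m\rfloor.
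\]
Then $\alpha_0\ge\max\{1,\gamma\alpha/2\}$ and $12\le m\le n$.

Given a 3-CNF with $v$ variables and at least one clause, set $t=\lceil2v/\theta\rceil$ and $b=\alpha_0t$. We have
\[
D=kb\ge\frac{n}{2\theta}\,\alpha_0t=\frac{\theta t}{2}\ge v
\qquad\text{and}\qquad mt\ge\frac{\theta t}{2}\ge v.
\]
For each clause, the strings in $\bits^D$ whose first $v$ bits falsify it form a rectangle. A witness exists exactly when the formula is satisfiable. There are $O(v^3)$ distinct clauses, and both $t$ and $D$ are $\Theta(v)$. So the hypotheses of Proposition~\ref{prop:main} hold for large $v$.

Let $M=2^{2c_0t}$. The instance has $N\le M^{\alpha_0}\le M^\alpha$ and $d=O(\alpha\log M)$. If the formula is satisfiable, then $S\le M$. If it is not, every resolution refutation has at least $2^{v/18}$ lines. Moreover,
\[
\alpha_0t\le2\sqrt\gamma\,v+O(1)
\qquad\text{and}\qquad
\gamma\sqrt{\alpha n}\;t\le\sqrt{2\gamma}\;\theta t\le2\sqrt{2\gamma}\,v+O(1),
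\]
where the $O(1)$ terms depend only on $n$.

Construct the instance, run the algorithm for its promised time, and check whether it has produced a refutation. The check takes time polynomial in $N$ and the output length. By the last two inequalities, the whole procedure takes time $O(2^{c_1\sqrt\gamma\,v})$ for an absolute constant $c_1$. Fix $\gamma$ so that $c_1\sqrt\gamma<\min\{\delta,1/18\}$.

If the formula is satisfiable, a refutation is produced. If it is unsatisfiable and $v$ is large, there is not enough time to write one. The procedure therefore decides 3-SAT in time $O(2^{\delta v})$, contradicting ETH.
\end{proof}

\end{document}
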